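# Belief propagation for data association is exact inference conditioned on the absence of swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is the standard approximation to marginal association probabilities in tracking. This paper determines exactly what it computes. Draw an association from the true posterior, and let each detected target draw a second choice from its beliefs. We prove that, in every problem, the beliefs are the exact marginals conditioned on the second choices forming no cycle, and that no other estimate has this property. We deduce a determinantal bound on the error of the Bethe likelihood, which reverses Schrijver's permanent inequality. We also bound the error at each target independently of the number of targets.

## I. Introduction

Many trackers require the probability that a given measurement originated from a given target. Williams and Lau [1] proved that BP converges on this problem, as did Vontobel [2] for perfect matchings, and the method now underlies a large family of scalable trackers [3]. The experiments in [1] show errors that are small, increase with signal-to-noise ratio (SNR), and barely change with the number of targets. That paper notes that some joint distribution must have the beliefs as its marginals, without identifying one. It leaves guarantees on accuracy as an open problem.

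Any useful guarantee must depend on the instance. There are $d$-regular bipartite graphs in which one edge lies in almost every perfect matching [4], although BP gives every edge a belief of at most $1/d$. Existing bounds come from correlation decay [5], or from propagating worst-case intervals through a tree of self-avoiding walks [6], [7]. A vertex-based variant of BP has recently been analysed for small weights and unbounded degree [8]. Exact descriptions of BP are also known, but they involve either a limit of ever larger covering graphs [2] or an exponentially long signed series [9], [10].

This paper gives an exact probabilistic description on the original problem: *BP performs Bayesian inference given one extra observation, namely that no group of targets wishes to trade measurements.*

### A. Contributions

The results hold for every number of targets, gating pattern and choice of weights.

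- **Exactness (Theorem 1).** The beliefs are the marginals of the posterior conditioned on an explicit no-swap event $\mathcal A$. This property characterises the output of BP.
- **Error of the likelihood (Theorem 2).** Let $Z$ be the normalising constant, $Z_{\rm B}$ its Bethe approximation and $B$ the matrix of beliefs. Then
$$\det(I-BB^T)\le \Pr(\mathcal A)\le Z_{\rm B}/Z.$$
A refinement improves the upper bounds of Brègman and of Dong and Jain on the number of perfect matchings of an expander.
- **Error at one target (Theorems 3 and 4).** The error is at most the probability that a chain of second choices started at that target runs into itself. The constant one is optimal. A companion bound can be evaluated from the beliefs alone.

The closest earlier result is an identity of Niazadeh, Paes Leme and Schneider [11], found in the study of Bernoulli factories. Section V-A explains which step of our argument corresponds to it.

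### B. Outline of paper

Section II fixes the model. Section III proves exactness, and Section IV proves the error bounds. Section V discusses related methods, and Section VI gives two examples.

## II. Background

### A. Data association model

We use the model of [1]. Associating target $i$ with measurement $j$ has weight $\psi_{ij}\ge0$, relative to a missed detection and a false alarm. Let $G=(V,E)$ be the bipartite graph on targets and measurements whose edges are the pairs with $\psi_{ij}>0$. An association is a matching $M$ of $G$, with posterior probability
$$\Pr(M)=\frac1Z\prod_{e\in M}\psi_e .$$

Write $M(v)$ for the partner of $v$, with $M(v)=0$ if $v$ is unmatched. The exact marginals are $p_{ij}=\Pr(M(i)=j)$, including the case $j=0$. Let $W=\max_v\sum_{e\ni v}\psi_e$, the larger of the two convergence parameters in [1].

### B. Belief propagation

The BP equations are
$$\mu_{i\to j}=\frac{\psi_{ij}}{1+\sum_{j'\ne j}\psi_{ij'}\nu_{j'\to i}},\qquad \nu_{j\to i}=\frac1{1+\sum_{i'\ne i}\mu_{i'\to j}}. \tag{1}$$
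They have a unique non-negative solution, to which the iteration converges [1, Theorem 1]. The output of BP is the array of beliefs
$$b_{ij}=\frac{\psi_{ij}\nu_{j\to i}}{1+\sum_{j'}\psi_{ij'}\nu_{j'\to i}}.$$

Call an array $b=(b_e)_{e\in E}$ *admissible* if every $b_e$ is positive and
$$x_v:=1-\sum_{e\ni v}b_e>0\quad\text{for all }v\in V.$$
We set $b_{v0}=x_v$, and $b_{uv}=0$ for non-adjacent vertices. For a path or cycle $\gamma$, let $|\gamma|$ be its number of edges and $b(\gamma)=\prod_{e\in\gamma}b_e$. The following form of (1) is standard (see, *e.g.*, [10]).

**Lemma 1.** *The output of BP is the unique admissible array satisfying*
$$\psi_{ij}x_ix_j=b_{ij}(1-b_{ij})\quad\text{for all } ij\in E. \tag{2}$$

*Proof.* Fix an edge and omit its indices. By (1),
$$1+\sum_{j'}\psi_{ij'}\nu_{j'\to i}=\frac{\psi(1+\mu\nu)}{\mu},\qquad 1+\sum_{i'}\mu_{i'\to j}=\frac{1+\mu\nu}{\nu}.$$
Thus $b_{ij}=\mu\nu/(1+\mu\nu)=\mu/(1+\sum_{i'}\mu_{i'\to j})$. Summing beliefs at $i$ and at $j$ shows that the two displayed quantities are $1/x_i$ and $1/x_j$. This gives admissibility and (2).

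Conversely, given (2), the messages $\mu=b_{ij}/x_j$ and $\nu=x_j/(1-b_{ij})$ solve (1) and return $b$. ∎

In particular, every admissible array is the output of BP for some weights.

For $U\subseteq V$ and a matching $M$ of $G-U$, put
$$w_U(M)=\prod_{e\in M}b_e(1-b_e)\prod_{v\notin U,\ M(v)=0}x_v,\qquad z(U)=\sum_M w_U(M).$$
When $b$ is the output of BP, (2) gives $\Pr(M)=w_\emptyset(M)/z(\emptyset)$ and $z(\emptyset)=Z\prod_vx_v$. The Bethe approximation is defined by
$$\log Z_{\rm B}=\sum_e\Big[b_e\log\frac{\psi_e}{b_e}+(1-b_e)\log(1-b_e)\Big]-\sum_vx_v\log x_v .$$
Substituting (2) gives $Z_{\rm B}=\prod_e(1-b_e)/\prod_vx_v$, so
$$\frac{Z}{Z_{\rm B}}=\frac{z(\emptyset)}{\prod_e(1-b_e)}. \tag{3}$$

### C. Matchings and permanents

For an $n\times n$ doubly stochastic matrix $P$ with entries less than one, define
$$R(P)=\frac{\operatorname{per}\big[P_{ij}(1-P_{ij})\big]}{\prod_{i,j}(1-P_{ij})}.$$
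Schrijver [12] proved that $R(P)\ge1$. If $P$ is the Bethe optimiser of a matrix with the same support, then $R(P)$ is the ratio of the permanent of that matrix to its Bethe permanent [10].

Gurvits [13] showed that the Bethe permanent is always a lower bound, and likewise $Z_{\rm B}\le Z$ in our model [14], [15]. The permanent exceeds the Bethe permanent by a factor of at most $2^{n/2}$ [16], and at most $2^{n/g}$ if the girth is at least $2g$ [17].

## III. Belief propagation as conditioning

### A. Formulation

Fix an admissible array $b$ and a matching $M$. A *second choice* of a matched vertex $v$ is a draw from its beliefs, conditioned to differ from its partner. It equals $t\in V\cup\{0\}$ with probability
$$\frac{b_{vt}}{1-b_{vM(v)}},\qquad t\ne M(v). \tag{4}$$

Let the matched targets draw second choices independently. Place an arrow $i\to i'$ when the second choice of $i$ is the measurement $M(i')$. A *swap* is a directed cycle of arrows, *i.e.*, a group of targets that could all obtain their second choices by trading among themselves.

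Let $\mathcal A$ be the event that there is no swap, and let $D(M)=\Pr(\mathcal A\mid M)$. We study
$$F(U)=\sum_{M\text{ a matching of }G-U}w_U(M)D(M).$$
Second choices here still follow (4), and a choice lying in $U$ produces no arrow. Every term is non-negative and the empty matching contributes, so $F(U)>0$. A path or cycle in the argument of $F$ or $z$ stands for its vertex set.

### B. Expansion over cycles

For an edge $e$, define
$$K_e=\sum_{C\ni e}\frac{b(C)}{b_e}F(C)\ \ge0,$$
where the sum is over the unoriented simple cycles of $G$ through $e$.

**Lemma 2.** *$F(U)$ is the sum, over all coverings of $V\setminus U$ by vertex-disjoint pieces of $G-U$, of the product of the weights of the pieces. The pieces are:*

- *vertices $v$, of weight $x_v$;*
- *edges $e$, of weight $b_e(1-b_e)$;*
- *cycles $C$, of weight $-2b(C)$.*

*Moreover, for $e=uv$,*
$$\sum_{M\ni e}w_\emptyset(M)D(M)=b_e\big[(1-b_e)F(uv)-K_e\big]. \tag{5}$$

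*Proof.* Let $T_M$ be the matrix of arrow probabilities, indexed by the matched targets. Its diagonal is zero. Each target has at most one outgoing arrow, so the swaps that occur are disjoint. Inclusion–exclusion gives
$$D(M)=\sum_{\mathcal C}(-1)^{|\mathcal C|}\prod_{i\to i'\text{ in }\mathcal C}T_M(i,i')=\det(I-T_M), \tag{6}$$
where $\mathcal C$ ranges over families of disjoint directed cycles and $|\mathcal C|$ counts the cycles.

The directed cycles of positive probability correspond one-to-one to the $M$-alternating cycles $C$ of $G$. For such a cycle, the factors of $w_U(M)$ on $C$ and the arrow probabilities multiply to
$$\prod_{f\in C\cap M}b_f(1-b_f)\cdot\frac{\prod_{f\in C\setminus M}b_f}{\prod_{f\in C\cap M}(1-b_f)}=b(C).$$
Either of the two perfect matchings of $C$ may serve as $C\cap M$, which gives the weight $-2b(C)$.

If $M$ must contain $e$, then either $e$ is an edge piece, or it lies on a cycle piece for which only one of the two matchings is allowed. This gives (5). ∎

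### C. Proof of exactness

The key step is that deleting one vertex does not change $F$.

**Lemma 3.** *For every admissible array and every vertex $u$, $F(u)=F(\emptyset)$.*

*Proof.* Let $\gamma$ range over the simple paths starting at $u$, including the path with no edges. Write $v$ for the last vertex of $\gamma$, $\gamma^-$ for $\gamma$ with $v$ removed, and $\gamma t$ for its extension by a neighbour $t\notin\gamma$.

Expand $F(\gamma^-)$ according to the piece that covers $v$:
$$F(\gamma^-)=x_vF(\gamma)+\sum_{t\notin\gamma}b_{vt}F(\gamma t)-\sum_{\gamma'}\frac{b(\gamma')}{b(\gamma)}\,b_{v'v}F(\gamma'). \tag{7}$$
Here $\gamma'$ ranges over the proper simple extensions of $\gamma$, and $v'$ is the last vertex of $\gamma'$. Extensions by one edge supply the terms $-b_{vt}^2$ of the edge pieces. Longer extensions supply each cycle piece twice, once in each direction.

Put $H(\gamma)=(-1)^{|\gamma|}b(\gamma)F(\gamma)$. Multiply (7) by $(-1)^{|\gamma|}b(\gamma)$ and sum over $\gamma$. The left side becomes
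$$F(\emptyset)-\sum_\gamma H(\gamma)\sum_{t\notin\gamma}b_{vt}.$$
The three terms on the right become, respectively,
$$\sum_\gamma H(\gamma)x_v,\qquad F(u)-\sum_\gamma H(\gamma),\qquad \sum_{\gamma'}H(\gamma')\sum_{t\in\gamma'}b_{v't}.$$
The sign of the third uses bipartiteness: if $b_{v'v}\ne0$, then $|\gamma'|-|\gamma|$ is odd. Collecting terms,
$$F(\emptyset)-F(u)=\sum_\gamma H(\gamma)\Big[x_v+\sum_{t\in V}b_{vt}-1\Big]=0.\qquad∎$$

**Lemma 4.** *For every admissible array and every edge $e$,*
$$\sum_{M\ni e}w_\emptyset(M)D(M)=b_eF(\emptyset). \tag{8}$$
*Furthermore,*
$$F(\emptyset)\le\prod_{e\in E}(1-b_e). \tag{9}$$

*Proof.* Regard each $F(U)$ as a polynomial in $b$, with $x_v=1-\sum_{e\ni v}b_e$. For $e=uv$, Lemma 2 gives
$$\frac{\partial F(\emptyset)}{\partial b_e}=-F(u)-F(v)+(1-2b_e)F(uv)-2K_e,\qquad \frac{\partial F(u)}{\partial b_e}=-F(uv).$$
The second formula holds because $F(u)$ involves $b_e$ only through $x_v$.

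Lemma 3 holds on an open set, so the two derivatives are equal. Using $F(u)=F(v)=F(\emptyset)$, we obtain
$$(1-b_e)F(uv)-K_e=F(\emptyset).$$
Together with (5), this is (8). It also gives
$$\frac{\partial}{\partial b_e}\log\frac{F(\emptyset)}{\prod_f(1-b_f)}=-\frac{F(uv)}{F(\emptyset)}+\frac1{1-b_e}=-\frac{K_e}{(1-b_e)F(\emptyset)}\le0.$$
The ratio is therefore non-increasing along the admissible arrays $tb$, $0<t\le1$. It tends to one as $t\to0$, which proves (9). ∎

**Theorem 1.** *Let $b$ be admissible. Draw $M$ from the exact posterior, and then draw second choices using $b$. Then*
$$\Pr\big(M(i)=j\mid\mathcal A\big)=b_{ij}\quad\text{for all targets } i \text{ and all } j \tag{10}$$
*if and only if $b$ is the output of BP.*

*Proof.* If $b$ is the output of BP, then $\Pr(M\mid\mathcal A)=w_\emptyset(M)D(M)/F(\emptyset)$. Hence (8) gives (10) for $j\neq0$, and the case $j=0$ follows by subtraction.

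Conversely, suppose that (10) holds, and put $\psi'_{ij}=b_{ij}(1-b_{ij})/(x_ix_j)$. Consider the distributions
$$\pi(M)\propto D(M)\prod_{e\in M}\psi_e,\qquad \pi'(M)\propto D(M)\prod_{e\in M}\psi'_e .$$
Both have edge marginals $b$, the first by assumption and the second by (8). Since $\log(\pi/\pi')$ is affine in the edge indicators,
$$\sum_M\big(\pi(M)-\pi'(M)\big)\log\frac{\pi(M)}{\pi'(M)}=0.$$
Every term is non-negative, so $\pi=\pi'$. As $D(M)=1$ whenever $|M|\le1$, it follows that $\psi=\psi'$. Lemma 1 completes the proof. ∎

### D. Interpretation

By Bayes' rule, the relative error of every belief is exactly
$$\frac{b_{ij}}{p_{ij}}=\frac{\Pr(\mathcal A\mid M(i)=j)}{\Pr(\mathcal A)}.$$
Thus BP overstates precisely those associations that make a swap less likely. On a tree no swap is possible, and BP is exact.

Given $M$ and the measurements, the second choices are independent of the target states. With the product prior of [1], each track density updated using the beliefs is therefore the exact posterior density given the measurements and $\mathcal A$.

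## IV. Bounds on error

From now on, $b$ is the output of BP.

### A. Error of the likelihood

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the target-by-measurement matrix $B=(b_{ij})$. All row and column sums of $B$ are less than one, so $\sigma_1<1$. For an integer $g\ge2$, define
$$\varphi_g(\sigma)=\sum_{k\ge g}\frac{\sigma^k}{k}\le\frac{\sigma^g}{g(1-\sigma)}.$$

**Theorem 2.** *Suppose that $G$ has no cycle shorter than $2g$, which always holds for $g=2$. Let $\Lambda=\sum_r\varphi_g(\sigma_r)$. Then*
$$\det(I-BB^T)\le\exp(-\Lambda)\le\Pr(\mathcal A)\le\frac{Z_{\rm B}}Z. \tag{11}$$

*Proof.* Since $\Pr(\mathcal A)=F(\emptyset)/z(\emptyset)$, the last inequality follows from (3) and (9). The first follows from
$$\varphi_g(\sigma)\le-\log(1-\sigma)-\sigma\le-\log(1-\sigma^2).$$

For the middle inequality, we show that $D(M)\ge\exp(-\Lambda)$ for every $M$. Let $Q$ be indexed by the matched targets, with $Q_{ii'}=b_{iM(i')}$. Dividing row $i$ of $I-Q$ by $1-Q_{ii}$ gives $I-T_M$. The row sums of $Q$ are less than one, so (6) yields
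$$-\log D(M)=\sum_{k\ge1}\frac1k\Big(\operatorname{tr}Q^k-\sum_iQ_{ii}^k\Big).$$

The bracket is the total weight of the non-constant closed walks of length $k$. Such a walk, if its weight is positive, contains a directed cycle on between $2$ and $k$ targets. This gives a cycle of $G$ of length at most $2k$. Hence the bracket vanishes for $k<g$.

For $k\ge g$, the bracket is at most
$$\operatorname{tr}Q^k\le\sum_r|\lambda_r(Q)|^k\le\sum_r\sigma_r(Q)^k\le\sum_r\sigma_r^k .$$
The second step is Weyl's inequality between eigenvalues and singular values. The third holds because $Q$ is a submatrix of $B$ with its columns permuted; see [18, Ch. 3] for both. Summing over $k$ completes the proof. ∎

**Corollary 1.** *We have $Z_{\rm B}\le Z\le\exp(\Lambda)Z_{\rm B}$ and, for all $i$ and $j$,*
$$\exp(-\Lambda)\,b_{ij}\le p_{ij}\le1-\exp(-\Lambda)(1-b_{ij}).$$

*Proof.* The lower bound on $Z$ is the known one [14], [15], and the upper bound is (11). By Theorem 1, $p_{ij}\ge\Pr(\mathcal A)b_{ij}$ and $1-p_{ij}\ge\Pr(\mathcal A)(1-b_{ij})$. ∎

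The bound extends to the case with no missed detections or false alarms, where it reverses Schrijver's inequality.

**Corollary 2.** *Let $P$ be an $n\times n$ doubly stochastic matrix with entries at most $1/2$, whose support graph has no cycle shorter than $2g$. Then*
$$\log R(P)\le3+\log(n+1)+\sum_{r\ge2}\varphi_g\big(\sigma_r(P)\big).$$

*Proof.* Put $t=n/(n+1)$ and apply (3) and (11) to the admissible array $b=tP$. Keeping only perfect matchings in $z(\emptyset)$ gives
$$t^n\operatorname{per}\big[P_{ij}(1-P_{ij})\big]\le z(\emptyset)\le\prod_{i,j}(1-tP_{ij})\,\exp\sum_r\varphi_g\big(t\sigma_r(P)\big).$$
Now $-n\log t\le1$. Also
$$\sum_{i,j}\log\frac{1-tP_{ij}}{1-P_{ij}}\le2(1-t)\sum_{i,j}P_{ij}\le2.$$
Finally, $\sigma_1(P)=1$, $\varphi_g(t)\le\log(n+1)$, and $\varphi_g$ is increasing. ∎

For example, take a simple $d$-regular bipartite graph, $d\ge2$, with $n$ vertices on each side and girth at least $2g$. Suppose its biadjacency matrix has second singular value $\sigma d<d$. Since $\sum_r\sigma_r(P)^2=n/d$, the number $N$ of perfect matchings satisfies
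$$0\le\log N-n\log\frac{(d-1)^{d-1}}{d^{d-2}}\le\frac{n\,\sigma^{g-2}}{dg(1-\sigma)}+\log(n+1)+3. \tag{12}$$

### B. Error at one target

A large scene will usually contain a swap somewhere, so we also require a local bound. Define the error at target $i$ as
$$\varepsilon_i=\tfrac12\sum_{j\ge0}|p_{ij}-b_{ij}|.$$
This dominates the largest entrywise error, which is the quantity measured in [1].

The *displacement process* at $i$ runs as follows.

1. Draw $M$ from the posterior. Independently draw a proposal $J$ with $\Pr(J=j)=b_{ij}$. If $J=M(i)$, stop.
2. Otherwise grow two arms from $i$, one after the other. The first starts along $iJ$ and the second along $iM(i)$. An arm is empty if the corresponding index is $0$.
3. An arm that enters $v$ by an edge outside $M$ continues to $M(v)$. An arm that enters $v$ by an edge of $M$ continues to a second choice of $v$, drawn from (4). In either case, the value $0$ ends the arm.
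4. If an arm enters a vertex already visited, stop and declare a *collision*.

**Theorem 3.** *For every problem and every target, $\varepsilon_i\le\Pr(\text{collision})$.*

*Proof.* Suppose that $J\ne M(i)$ and there is no collision. The arms then form a simple alternating path $\gamma$ through $i$, with endpoints $s$ and $t$. The symmetric difference $M'=M\triangle\gamma$ is a matching with $M'(i)=J$. Each endpoint is unmatched in exactly one of $M$ and $M'$, and no edge of $M$ joins $\gamma$ to the rest of the graph.

Given $M$, exactly one sequence of draws produces $\gamma$. Its probability is
$$\frac{\prod_{e\in\gamma\setminus M}b_e}{\prod_{e\in\gamma\cap M}(1-b_e)}\prod_{v\in\{s,t\},\ M'(v)=0}x_v .$$
Multiplying by $w_\emptyset(M)/z(\emptyset)$ gives
$$\Pr(M,\gamma)=\frac{b(\gamma)\,x_sx_t\,w_\gamma(M\setminus\gamma)}{z(\emptyset)}. \tag{13}$$

Starting from $M'$ with proposal $M(i)$, the process can trace the same path, and (13) is unchanged. Thus the involution $(M,\gamma)\mapsto(M',\gamma)$ preserves probability and exchanges $M(i)$ with $J$.

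Consequently, the events $M(i)=j$ and $J=j$ have equal probability jointly with the absence of a collision. Hence
$$p_{ij}-b_{ij}=\Pr(M(i)=j,\text{ collision})-\Pr(J=j,\text{ collision}).$$
Summing absolute values over $j$ gives the result. ∎

Since $x_t\le1-b_{vt}$, equation (2) implies
$$b_{vt}/x_v\le\psi_{vt},\qquad\text{and so}\qquad x_v\ge1/(1+W). \tag{14}$$
Each second choice therefore ends its arm with probability at least $1/(1+W)$. The process visits $O(1+W)$ vertices on average, however many targets there are.

The theorem has two practical uses. First, (13) shows that moving to $M'$ unless there is a collision is a reversible Markov chain step for the exact posterior. Its stationary rejection rate bounds the error of BP. Second, when data are simulated from the assumed model, the true association is itself a posterior sample. The mean error of BP can then be bounded by running the process from the ground truth, without a reference solver.

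### C. A certificate computed from the beliefs

The posterior sample can be removed at the cost of a factor depending on $W$. Consider a walk from $i$ whose first step is drawn from $(b_{ij})_{j\ge0}$. After moving from $u$ to $v$, it draws $t\ne u$ with probability $b_{vt}/(1-b_{uv})$. It stops on drawing $0$. Let $L_i$ be the probability that it visits some vertex twice. By (14), one simulation requires at most $1+W$ draws on average.

**Theorem 4.** *For every problem and every target, $\varepsilon_i\le(1+W)L_i$.*

*Proof.* Let $\gamma$ range over the simple paths from $i$, with $v$, $\gamma^-$ and $\gamma t$ as in Lemma 3. Let $b_\gamma$ be the belief of the last edge, or zero if there is none. Define
$$\rho(\gamma)=\prod_{e\in\gamma}\frac{b_e}{1-b_e},\qquad \ell(\gamma)=\sum_{t\in\gamma}b_{vt}-b_\gamma,\qquad y(\gamma)=\frac{z(\gamma)}{z(\emptyset)}\prod_{e\in\gamma}(1-b_e),$$
and put $y(\emptyset)=1$. Then $p_{i0}=x_iy(i)$ and $p_{ij}=b_{ij}y(ij)$. Splitting at the first repeated vertex gives $L_i=\sum_\gamma\rho(\gamma)\ell(\gamma)$.

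Expanding $z(\gamma^-)$ at $v$ gives the first equation below. The second is the definition of $x_v$.
$$(1-b_\gamma)\,y(\gamma^-)=x_vy(\gamma)+\sum_{t\notin\gamma}b_{vt}\,y(\gamma t), \tag{15}$$
$$1-b_\gamma=x_v+\sum_{t\notin\gamma}b_{vt}+\ell(\gamma). \tag{16}$$
We use repeatedly that $\rho(\gamma t)(1-b_{vt})=\rho(\gamma)b_{vt}$.

Multiply (15) by $(-1)^{|\gamma|-1}\rho(\gamma)$ and sum over the paths whose first edge is $ij$. Collecting the coefficient of each $y(\gamma)$ using (16) gives
$$\Delta_j:=p_{ij}-b_{ij}y(i)=\sum_{\gamma\text{ starting with }ij}(-1)^{|\gamma|-1}\rho(\gamma)\ell(\gamma)y(\gamma).$$
Put $\Delta_0=0$. Summing over $j$ gives $1-y(i)=\sum_j\Delta_j$, so $p_{ij}-b_{ij}=\Delta_j-b_{ij}\sum_{j'}\Delta_{j'}$. With $\delta=y-1$, it follows that
$$\varepsilon_i\le\sum_j|\Delta_j|\le L_i+S,\qquad S:=\sum_\gamma\rho(\gamma)\ell(\gamma)\delta(\gamma).$$

To bound $S$, subtract (16) from (15):
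$$(1-b_\gamma)\,\delta(\gamma^-)+\ell(\gamma)=x_v\delta(\gamma)+\sum_{t\notin\gamma}b_{vt}\,\delta(\gamma t).$$
Multiply by $\rho(\gamma)\delta(\gamma)$ and sum over all $\gamma$. Since $\delta(\emptyset)=0$, the first term on the left cancels the last term on the right, leaving $S=\sum_\gamma\rho(\gamma)x_v\delta(\gamma)^2$.

The Cauchy–Schwarz inequality, applied to the definition of $S$, now gives
$$S^2\le S\sum_\gamma\rho(\gamma)\frac{\ell(\gamma)^2}{x_v}.$$
By (14), $\ell(\gamma)/x_v\le W$. Hence $S\le WL_i$. ∎

## V. Relationship to other methods

### A. Bernoulli factories

Given a doubly stochastic matrix $P$, Niazadeh, Paes Leme and Schneider [11, Proposition 3.5] weight a permutation $\tau$ by $\prod_iP_{i\tau(i)}$ times a sum over arborescences with arc weights $P_{i\tau(i')}$. They prove that the resulting distribution has marginals $P$. Equation (8) is the counterpart of their identity for partial matchings, with a different proof, and the credit for that identity is theirs.

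To our knowledge, its connection with BP is new. The fixed point equation (2) is exactly the condition under which this distribution is the given posterior conditioned on $\mathcal A$. The inequality (9) for the normalising constant, on which Theorem 2 rests, also appears to be new.

### B. Forests and alternating paths

By Lemma 2 and the fermionic formula of [19], $F(\emptyset)$ is the spanning forest polynomial of $G$ at edge weights $-b_e$. Lemma 3 expresses the hidden supersymmetry found in that work, which suggested the lemma. The proof given here does not depend on it.

Exchanging two matchings along a path, as in Theorem 3, is the device of van den Berg [20], and the move resembles the directed loop updates of [21]. Theorem 4 works on Godsil's tree of paths [22], and its quadratic identity is modelled on those of Heilmann and Lieb [23]. Unlike [6], [7], these bounds charge each cycle according to the probability that the beliefs lead a walk around it.

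### C. Upper bounds on permanents

Suppose that $\sigma$ in (12) is bounded away from one. Brègman's bound [24] exceeds Schrijver's lower bound by a factor $\exp(\Theta(n\log d/d))$. With $g=2$, (12) reduces this to $\exp(O(n/d+\log n))$.

The exponent in the bound of Dong and Jain [17] decays as $1/g$, which is optimal without expansion. In (12) it decays exponentially in $g$. On regular expanders of logarithmic girth, the Bethe permanent is therefore accurate to a factor $\exp(O(n^{1-c}))$ for some $c>0$.

Han and Niles-Weed [25] give a spectral upper bound for positive semidefinite doubly stochastic matrices; Corollary 2 requires no symmetry. Its logarithmic term cannot be removed, since $R(P)$ has order $\sqrt n$ when all entries of $P$ equal $1/n$ [2].

## VI. Examples

**Three targets and three measurements.** Let every weight equal $3$. By Lemma 1, every belief is $1/4$, so each second choice has probability $1/3$.

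| Size of $M$ | 0 | 1 | 2 | 3 | Total |
|---|---|---|---|---|---|
| Posterior weight | 1 | 27 | 162 | 162 | 352 |
| $D(M)$ | 1 | 1 | 8/9 | 16/27 | |
| Product | 1 | 27 | 144 | 96 | 268 |

The exact edge marginal is $93/352\approx0.264$. The conditional marginal is $(27+2\cdot144+3\cdot96)/(9\cdot268)=1/4$, as Theorem 1 requires. Also $Z_{\rm B}=3^9/64\approx307.5$ lies between $Z\Pr(\mathcal A)=268$ and $Z=352$.

**Two targets at high SNR.** Let $\psi_{11}=\psi_{22}=\lambda$ and $\psi_{12}=\psi_{21}=\theta\lambda$, where $0<\theta<1$ is fixed and $\lambda\to\infty$. By uniqueness, the beliefs share the symmetry of the weights. Write $\beta=b_{11}$, $\alpha=b_{12}$ and $x=1-\alpha-\beta$.

Equation (2) gives $x\to0$ and $\alpha\beta(1-\theta)=x(\theta\beta-\alpha)$. Hence $\alpha<\beta$ and $\alpha\beta\to0$, so $\beta\to1$. Under the crossed association both targets ask to trade with probability tending to one. Conditioning on $\mathcal A$ deletes this hypothesis, which is why BP becomes overconfident.

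The true probability of the crossed association tends to $\theta^2/(1+\theta^2)$, and so does $\varepsilon_1$. A collision requires $J\ne M(1)$, an event with the same limiting probability. The constant in Theorem 3 is therefore optimal.

## VII. Conclusion

BP for data association computes the exact marginals of the posterior conditioned on the absence of swaps. The probability of this event controls the error of the Bethe likelihood, and a local collision probability controls the error at each target.

The bounds ignore cancellation between cycles, and the spectral bound is weak when some beliefs are close to one. They may therefore be conservative, and we have not evaluated them on the scenarios of [1]. The proof of exactness uses bipartiteness, and it remains open whether a similar description exists for multiple scans or sensors.

## References

[1] J. L. Williams and R. A. Lau, "Approximate evaluation of marginal association probabilities with belief propagation," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 50, 2014. arXiv:1209.6299.

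[2] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] F. Meyer *et al.*, "Message passing algorithms for scalable multitarget tracking," *Proc. IEEE*, vol. 106, 2018.

[4] M. Abért, P. Csikvári, P. Frenkel and G. Kun, "Matchings in Benjamini–Schramm convergent graph sequences," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

[5] M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali, "Simple deterministic approximation algorithms for counting matchings," *STOC*, 2007.

[6] A. T. Ihler, "Accuracy bounds for belief propagation," *UAI*, 2007.

[7] J. M. Mooij and H. J. Kappen, "Bounds on marginal probability distributions," *NIPS*, 2008.

[8] Y. Yin and X. Zhang, "Deterministic approximate counting beyond bounded degree," arXiv:2611.41741, 2026.

[9] M. Chertkov and V. Y. Chernyak, "Loop series for discrete statistical models on graphs," *J. Stat. Mech.*, 2006.

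[10] Y. Watanabe and M. Chertkov, "Belief propagation and loop calculus for the permanent of a non-negative matrix," *J. Phys. A*, vol. 43, 2010.

[11] R. Niazadeh, R. Paes Leme and J. Schneider, "Combinatorial Bernoulli factories: matchings, flows and other polytopes," *STOC*, 2021. arXiv:2011.03865.

[12] A. Schrijver, "Counting 1-factors in regular bipartite graphs," *J. Combin. Theory Ser. B*, vol. 72, 1998.

[13] L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," *ECCC*, 2011.

[14] M. Lelarge, "Counting matchings in irregular bipartite graphs and random lifts," arXiv:1507.04739, 2015.

[15] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[16] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," arXiv:1811.02933, 2018.

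[17] D. Dong and V. Jain, "Optimal girth-dependent bounds for the Bethe approximation of the permanent," arXiv:2609.02017, 2026.

[18] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[19] S. Caracciolo, J. L. Jacobsen, H. Saleur, A. D. Sokal and A. Sportiello, "Fermionic field theory for trees and forests," *Phys. Rev. Lett.*, vol. 93, 2004.

[20] J. van den Berg, "On the absence of phase transition in the monomer-dimer model," in *Perplexing Problems in Probability*, Birkhäuser, 1999.

[21] O. F. Syljuåsen and A. W. Sandvik, "Quantum Monte Carlo with directed loops," *Phys. Rev. E*, vol. 66, 2002.

[22] C. D. Godsil, "Matchings and walks in graphs," *J. Graph Theory*, vol. 5, 1981.

[23] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Commun. Math. Phys.*, vol. 25, 1972.

[24] L. M. Brègman, "Some properties of nonnegative matrices and their permanents," *Soviet Math. Dokl.*, vol. 14, 1973.

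[25] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," preprint, 2024.
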